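# Swapping k Vertices at Once in the Prize-Collecting Steiner Tree Problem: Linear Time on Minor-Free Graphs and Hardness at Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex-swap operator for the prize-collecting Steiner tree problem (PCSTP) exchanges one vertex of the current tree for one outside it and recomputes the minimum spanning tree (MST). This paper asks on which graphs $k$ vertices can be swapped at once without examining $n^{\Theta(k)}$ moves. On graphs that exclude a fixed minor, such as planar graphs, we find a best move with at most $k$ deletions and at most $k$ additions in deterministic time $2^{O(k^2)}\cdot n$. The degrees, the non-negative edge costs and the prizes are arbitrary, so a move may replace every edge of the tree. In contrast, detecting an improving $k$-swap is W[1]-hard on graphs of maximum degree three with unit edge costs. Consequently, unless FPT = W[1], the problem is fixed-parameter tractable on a class closed under topological minors exactly when the class excludes a minor.

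**Keywords:** Parameterized complexity, local search, prize-collecting Steiner tree, vertex-swap operator, minor-free graphs.

## 1 Introduction

The prize-collecting Steiner tree problem (PCSTP) models the design of a network in which a customer may be left unserved at a price. The input is a graph $G=(V,E)$ with $n$ vertices, $m$ edges, edge costs $c_e\ge0$ and prizes $p_v\ge 0$. One seeks a tree $T=(V_T,E_T)$ in $G$ minimizing [1]

$$f(T)=\sum_{e\in E_T}c_e+\sum_{v\notin V_T}p_v. \tag{1}$$

Local search for this problem usually changes $V_T$ and then takes an MST of the induced subgraph [2]. Uchoa and Werneck [3] evaluate all additions and deletions of a single vertex in $O(m\log n)$ time. Fu and Hao [4] introduced the vertex swap. Ming, Chen, Chen and Fu [5] evaluate all swaps of one pair, for general edge costs, in $O(nm\log n)$ time.

When no single swap helps, it is natural to swap several vertices together. Let $S=V_T$. An *$(a,b)$-move* is a set $D$ with $|D\cap S|=a$ and $|D\setminus S|=b$, and it leads to the vertex set $S_D=S\triangle D$. The move is *feasible* if $G[S_D]$ is nonempty and connected. Its value is then the objective (1) of an MST of $G[S_D]$. A *$k$-swap* is a $(k,k)$-move. We ask on which graphs a best $k$-swap can be found in time $g(k)\cdot n^{O(1)}$, and prove the following.

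- On graphs excluding a fixed minor, a best $(a,b)$-move with $a,b\le k$ can be found in time $2^{O(k^2)}\cdot n$ (Theorem 1).
- On graphs of maximum degree three with unit edge costs, detecting an improving $k$-swap is W[1]-hard (Theorem 2).

We know of no earlier bound better than $n^{O(k)}$ for this neighborhood, even on planar graphs. The closest work is by Fellows et al. [6], who search the $k$-exchange neighborhoods of vertex cover, max-cut and other problems in fixed-parameter time on sparse graphs. Edge exchanges for the traveling salesman problem are studied in [7].

Vertex swaps pose a different difficulty: a move is small as a set of vertices, but its effect on the edges is neither small nor local. For example, take a cycle with two further vertices, each joined to the whole cycle by cheap edges. This graph is planar, and swapping one of the two vertices for the other replaces the entire tree.

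Our algorithm repeatedly discards most candidates for a move and then shrinks the graph. The key step (Lemmas 4 and 5) is to surround the moved vertices with rings whose attachment to the *new* MST can be computed without knowing the whole move.

Several tools come from elsewhere:

- Enumerating small connected sets in a bounded-degree quotient goes back to Guillemot and Marx [8] and to twin-width algorithms.
- Our partition is in the spirit of work on minor-free graphs with a tree order [9–11]. We prove the form we need directly.
- We use Baker's shifting idea [12], representative sets of partitions [13], protrusion marking as in [14], and the merge-and-cut procedure of Levi and Ron [15].

## 2 Method and complexity

Throughout, $G$ has no $K_h$ minor, hidden constants depend only on $h$, and $k\ge1$. Additions and comparisons of costs and prizes take unit time. Ties between edges are broken by a fixed order, so each graph has a unique minimum spanning forest (MSF). We use three known facts.

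**(F1)** There is an integer $\delta=\delta(h)\ge1$ such that every simple $K_h$-minor-free graph with $q$ vertices has at most $\delta q$ edges [16]. Its MSF can be computed in $O(q)$ time [17].

**(F2)** In such a graph one can find, in polynomial time, $O(q/\sqrt r)$ vertices whose removal leaves components of at most $r$ vertices. This is the separator theorem [18] applied recursively.

**(F3)** From a list of $N$ weighted partitions of a set $Y$, one can select at most $2^{|Y|}$ in time $N^{O(1)}2^{O(|Y|)}$ with the following property. For every partition $\mathcal Q$ of $Y$, if the join (finest common coarsening) of $\mathcal Q$ with some listed partition has one block, then the same holds for a selected partition of no larger weight [13, Theorem 3.7]. Only the order of the weights matters.

**Instances.** To allow shrinking, we generalize the problem slightly. An *instance* consists of $G$, $c$, $S$, a set $K\subseteq V$ of *candidates*, and a table $\pi_v:2^{\sigma(v)}\to\mathbb R$ with *scope* $\sigma(v)\subseteq K$ for each vertex $v$. The vertices of $S\setminus K$ are *fixed*. We require that:

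- there is a fixed vertex, and $G[S_D]$ is connected for every $D\subseteq K$;
- the scope of a fixed vertex consists of fewer than $h$ of its neighbors, and every other vertex has $\sigma(v)\subseteq\{v\}$.

Writing $\mathrm{mst}(S_D)$ for the MST cost of $G[S_D]$, the task is to find an $(a,b)$-move $D\subseteq K$ minimizing

$$\mathrm{val}(D)=\mathrm{mst}(S_D)+\sum_{v\in V}\pi_v(D\cap\sigma(v)). \tag{2}$$

To encode the PCSTP, make all vertices candidates, and let $\pi_v$ be $p_v$ if $v\notin S_D$ and $0$ otherwise. Add one fixed vertex, joined to every vertex at cost $\omega=1+\sum c_e+\sum p_v$. This increases $h$ by at most one.

We may assume that an $(a,b)$-move exists and that $|S|-a+b>0$ in the original graph, since otherwise no move is feasible. A feasible move now has value $f+\omega$, and every infeasible move has a larger value than every feasible one. So it suffices to minimize (2). Algorithm 1 does this with four phases, using a sufficiently large constant $\gamma=\gamma(h)$.

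**Algorithm 1** Finding a best $(a,b)$-move, where $a,b\le k$.

```
ε ← 2^(−γk)
while the current number n of vertices exceeds 1/ε do
    A_0 ← Separation(G, ε) ∪ {one fixed vertex}
    K' ← ∅
    for j = 0, 1, ..., 2k do
        M ← MSF of G[S \ A_j]
        (B, groups) ← Partition(G, A_j, M)
        A_(j+1) ← B ∪ (the scopes of the vertices of B)
        K' ← K' ∪ (K ∩ A_j) ∪ Selection(B, groups, A_(j+1))
    end for
    K ← K'            // dropped candidates can no longer move
    apply Compression
end while
return a best (a,b)-move, found by enumeration
```

**Separation phase.** This phase finds at most $\varepsilon n$ vertices whose removal leaves components of at most $r$ vertices, where $r$ is a sufficiently large constant times $\varepsilon^{-4}$.

Remove the vertices of degree greater than $4\delta/\varepsilon$, and partition the rest into singletons. While more than $\varepsilon n/2$ edges join different parts, do the following.

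1. Contract the parts and split the edges of the resulting simple graph into $4\delta$ star forests. Take the forest that represents the most edges of $G$, and merge the parts in each of its stars.
2. Apply (F2) to each merged part. The removed vertices become singleton parts, and the remaining components also become parts.

Output the high-degree vertices and one end of each edge between parts.

**Complexity:** By Lemma 2, the phase takes $r^{O(1)}n$ time.

**Partition phase.** The input is a forest $M$ in $G$ and a nonempty set $A$ such that the components of $G-A$ have at most $r$ vertices. Let $t=36\delta^2$.

We maintain disjoint connected vertex sets called *cells*. The *degree* of a cell is the number of other cells adjacent to it. Each cell is a *hub* (a single vertex, never changed again), a *major cell* or a *link*. Hubs and major cells are *core* cells and own themselves. Each link is owned by an adjacent hub. We write $o(x)$ for the owner of the cell containing $x$, and a cell that grows keeps its kind and its owner.

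We also record some edges as ordered pairs, called *witnesses*. Their ends are *pinned*.

The subroutine *Cover* examines each component $Q$ of the graph induced by the vertices that lie in no cell:

- If $Q$ is adjacent to a non-hub cell, it is added to one such cell.
- Otherwise, if $Q$ is adjacent to at least $t$ hubs, it becomes a major cell.
- Otherwise $Q$ stays uncovered and is called *loose*.

Initially we make the vertices of $A$ hubs and run Cover. Then, while some non-hub cell $C$ has degree greater than $t^2$, we split it. Take a spanning tree $R$ of $G[C]$ containing all edges of $M$ inside $C$. Call a subset of $C$ *heavy* if it is adjacent to at least $t$ cells other than $C$.

*Edge split.* If both sides of some edge $xy$ of $R$ are heavy, replace $C$ by these two sides, as major cells, and record the witness $(x,y)$.

*Vertex split.* Otherwise orient each edge of $R$ away from a side that is not heavy, and let $v$ be a sink. The components of $R-v$ are the *branches*, and none of them is heavy. Proceed as follows.

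1. For each core cell $C'$ adjacent to $C$, record a witness $(x,y)$ with $x\in C$ and $y\in C'$, unless one already exists.
2. Dissolve $C$. Make $v$ a hub, and make each branch that contains a pinned vertex a link owned by $v$.
3. While an unused branch is adjacent to a non-hub cell that is not adjacent to $v$, add the branch to that cell.
4. Run Cover.

At the end, let $B$ consist of the hubs and the pinned vertices. We partition $V\setminus B$ into *groups*. For each non-hub cell $C$, the set $C\setminus B$ is a group if it is nonempty. Loose sets with the same neighborhood are packed into groups of at most $2r$ vertices, all but one of which have at least $r$ vertices.

Lemma 3 shows that $|B|=O(|A|)$, and that each group is adjacent to only $O(1)$ groups and vertices of $B$.

**Complexity:** The components of $G-A$ are processed independently. Within one component, each split increases twice the number of hubs plus the number of major cells, so there are at most $2r$ splits. Each split takes $r^{O(1)}$ time per edge incident to the component. Equal neighborhoods are found by radix sorting. The total is $r^{O(1)}n$.

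**Selection phase.** Let $\Gamma$ be the adjacency graph of the groups, and let $\Gamma^3$ join groups at distance at most 3 in $\Gamma$. A *cluster* is a nonempty set $U$ of at most $2k$ groups that is connected in $\Gamma^3$.

For a cluster $U$, let $V_i$ be the union of the groups at distance at most $i$ from $U$ in $\Gamma$. The groups at distance exactly 2 form the *ring*. Let $\partial$ be the set of vertices of $B$ adjacent to $V_2$. A *context* consists of a set $Y\subseteq\partial$ and integers $0\le a',b'\le k$. The set $Y$ is a guess for the vertices of $\partial$ that are present after the move.

For each ring group $P$, build a forest $\Phi(P,Y)$ on $(P\cap S)\cup Y$. Start with no edges. While some component misses $Y$, add the cheapest edge of $G[(P\cap S)\cup Y]$ leaving it. If no such edge exists, discard the context. Let $\Phi$ be the union of these forests.

Next, let $L\subseteq(K\cap V_0)\setminus A_{j+1}$ be an $(a',b')$-move. The graph $H_L$ has vertex set $Y\cup(S_L\cap V_2)$. Its edges are those of $\Phi$, together with all edges of $G$ between its vertices that have an end in $V_1$.

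A *patch* is a pair $(L,F)$ in which $F$ is a spanning subforest of the MSF of $H_L$, $F$ contains $\Phi$, and every component of $F$ meets $Y$. The components of $F$ partition $Y$. The *weight* of the patch is

$$c(F)+\sum_{v\in V_1}\pi_v\Big(\big(L\cup((S\cap\partial)\triangle Y)\big)\cap\sigma(v)\Big). \tag{3}$$

For every cluster and every context, list all patches and select at most $2^{|Y|}$ of them by (F3). If $Y=\emptyset$, a patch must have $S_L\cap V_2=\emptyset$, so there is at most one patch, and we select it. Output the union of the sets $L$ of all selected patches.

**Complexity:** As $\Gamma$ has bounded degree, each group lies in $2^{O(k)}$ clusters. Moreover $|V_2|=O(kr)$ and $|\partial|=O(k)$. A patch is determined by $L$ and by the at most $|Y|$ edges of the MSF that it omits. So the phase takes $(kr)^{O(k)}$ time per group. It outputs only $2^{O(k)}$ vertices per group, *independently of $r$*.

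**Compression phase.** First restrict all tables to the new set $K$. Call the largest edge cost on a path its *bottleneck*.

1. Delete the vertices outside $S\cup K$, whose tables are now constant. Delete the edges of $G[S\setminus K]$ that are not in its MSF.
2. Root the trees of this MSF and scan them bottom-up. Whenever the remaining subtree of a vertex has at least $h$ neighbors in $K$, mark that vertex and exclude its subtree from the rest of the scan. Close the marked set under lowest common ancestors, and let $X$ be its union with $K$. The components of $G-X$ are trees, called *pieces*.
3. For each pair $x,y\in X$ adjacent to a common piece, take an $x$–$y$ path of minimum bottleneck among those whose interior is nonempty and lies in a piece. Put one of its interior vertices into a set $Z$.
4. Classify the pieces that still miss $Z$ by their neighborhoods. Choose one piece from each class and put one of its vertices into $Z$. The other pieces of the class are *spare*, and they are assigned to that vertex.
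5. In each non-spare piece, identify the vertices of $Z$ and compute the MST. This divides the piece into subtrees $R_z$, called *regions*, each containing exactly one $z\in Z$.
6. Delete the spare pieces and contract each region $R_z$ into a fixed vertex $z$. Edges inside $X$ and edges between regions keep their costs. For $x\in X$, the edge $zx$ receives the minimum bottleneck of a $z$–$x$ path with interior in $R_z$.

For a region or spare piece $R$, consider the graph induced, before step 6, by $R$ and its neighbors in $X\cap S_D$. Identify all its vertices that lie in $X\cup Z$, and let $\rho_R(D)$ be the MST cost of the result.

The new table of $z$ is the sum of $\rho_R+\sum_{v\in R}\pi_v$ over $R=R_z$ and the spare pieces assigned to $z$. Its scope is the set of neighbors of $R_z$ in $K$. The vertices of $X$ keep their tables.

**Complexity:** The scan in step 2 stores at most $h$ neighbors per subtree. Each piece has at most $h+1$ neighbors (Lemma 6), so we need $O(1)$ bottleneck-path and MST computations per piece or region. With radix sorting, the phase takes $O(n)$ time.

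**Summary:** We have $|A_0|\le2\varepsilon n$ and $|A_{j+1}|=O(|A_j|)$. Each value of $j$ gives $O(|A_j|+n/r)$ groups. Hence $|K'|\le2^{O(k)}\varepsilon n$, where the hidden constant does not depend on $\gamma$. Compression leaves $O(|K'|+1)$ vertices, which is at most $n/2$ when $\gamma$ is large enough.

Since $r=2^{O(k)}$, one iteration takes $2^{O(k^2)}n$ time. The final enumeration takes $2^{O(k^2)}$ time. The total is therefore $2^{O(k^2)}\cdot n$.

## 3 Proof of correctness

We first establish the size bounds used above. We then prove that selection and compression preserve a best move. The first lemma is standard.

**Lemma 1.** Let $X\subseteq V$, and let $W_1,W_2,\dots$ be disjoint connected subsets of $V\setminus X$. They have $O(|X|+1)$ distinct neighborhoods in $X$, and at most $\delta|X|$ of them have $h$ or more neighbors in $X$.

**Proof:** Start with the edgeless graph $J$ on $X$ and scan the sets. If $W_i$ has two neighbors in $X$ that are nonadjacent in $J$, join them and charge $W_i$. As $J$ is a minor of $G$, at most $\delta|X|$ sets are charged. The neighborhood in $X$ of any other set is a clique of $J$, so it has fewer than $h$ vertices. Finally, $J$ is $2\delta$-degenerate and thus has at most $1+4^\delta|X|$ cliques. ■

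**Lemma 2.** In time $r^{O(1)}n$, the separation phase returns at most $\varepsilon n$ vertices whose removal leaves components of at most $r$ vertices.

**Proof:** At most $\varepsilon n/2$ vertices have degree greater than $4\delta/\varepsilon$. The parts stay connected, so the contracted graph is $2\delta$-degenerate. It therefore splits into $2\delta$ forests, and hence into $4\delta$ star forests, in linear time. A merged part has $r^{O(1)}$ vertices, so a round takes $r^{O(1)}n$ time.

Let $w\le\delta n$ be the number of edges between parts. Step 1 removes at least $w/(4\delta)$ of them. Step 2 adds $O(n/(\varepsilon\sqrt r))$, which is at most $\varepsilon n/(16\delta)$ by the choice of $r$. Thus $w\le\varepsilon n/2$ after $O(\log(1/\varepsilon))$ rounds. ■

**Lemma 3.** The partition phase returns a set $B\supseteq A$ with $|B|=O(|A|)$, and $O(|A|+n/r)$ groups of at most $2r$ vertices. Each group is adjacent to $O(1)$ groups and vertices of $B$. No edge of $M$ joins two different groups.

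**Proof:** We show that four properties hold after every split.

(1) *The ends of a witness have different owners, and pinned vertices with different owners never acquire the same owner.* Pinned vertices always stay in cells. Splitting $C$ gives its pinned vertices new owners, which own no pinned vertex outside $C$. All other pinned vertices keep their owners. The ends of each new witness receive different owners by construction.

(2) *At most two witnesses $(x,y)$ have the same pair $(o(x),o(y))$.* Let $(x',y')$ and a later witness $(x,y)$ have the same pair. By (1), this was already so just after the split, of a cell $C$, that created $(x,y)$.

That split was not an edge split, since $x'$ and $y'$ would then both have been in $C$. So it was a vertex split, with $x,x'\in C$ and $y$ in a core cell $C'$. By step 1, $y'\notin C'$. Yet $o(y')=C'$, so $C'$ is a hub.

Thus the later witness ends at the hub $o(y)$ itself, and the earlier one does not. This cannot hold for all pairs among three witnesses.

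(3) *Every core cell, other than the vertices of $A$, has degree at least $t$.* A core cell adjacent to $C$ is adjacent to one of the new cells after the split. For a vertex split, this follows from steps 1 and 2. All cells other than $C$ can only grow, so the degrees of the surviving core cells do not decrease. New major cells have degree at least $t$ by definition.

Let $q$ be the degree of a new hub $v$ after step 3. Each branch used in step 2 or 3 gives $v$ a different neighboring cell, so at most $q$ branches are used. Every former neighbor of $C$ was adjacent to a used branch or is now adjacent to $v$. This holds for core cells by step 1 and for links by step 3. As no branch is heavy, $t^2<q+q(t-1)$, and so $q>t$.

(4) *An edge of $M$ with no end at a hub is a witness, or lies inside one cell or one loose set.* This holds initially. It is preserved because $R$ contains the edges of $M$ inside $C$, and a split breaks neither a side nor a branch.

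Now let $s$ be the number of core cells. Contracting the cells, and then each link into its owner, gives a minor with $s$ vertices. By (1) and (2), there are at most $4\delta s$ witnesses, and hence at most $8\delta s$ pinned vertices. Each link contains a pinned vertex, so there are at most $9\delta s$ cells. By (F1), their degrees sum to at most $18\delta^2s=ts/2$. Property (3) gives $t(s-|A|)\le ts/2$, so $s\le2|A|$.

This bounds $|B|$ and the number of cells. Loose sets are adjacent only to hubs, so Lemma 1 gives the bound on the number of groups.

At termination, a non-hub cell has degree at most $t^2$, and by (1) and (2) it contains at most $4t^2$ pinned vertices. Its group therefore has at most $4t^2+t^2(4t^2+1)$ neighbors. A group of loose sets has fewer than $t$ neighbors. The statement about $M$ follows from (4). ■

For the next lemma, fix $j$ and its forest $M$, set $B$ and groups. The move may add or delete vertices of $A_j$ of any degree.

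**Lemma 4.** Let $D\subseteq K$ satisfy $D\cap B\subseteq A_j$. Let $P$ be a group that neither contains nor is adjacent to a vertex of $D\setminus B$. Let $Y\subseteq B\cap S_D$ contain all neighbors of $P$ in $B\cap S_D$. Then $\Phi(P,Y)$ is defined and is contained in the MST of $G[S_D]$.

**Proof:** Let $W\subseteq P\cap S$ be nonempty. Then $W\subseteq S_D$, and $W\ne S_D$ because $A_j$ contains a fixed vertex. Let $e$ be the cheapest edge of $G[S_D]$ leaving $W$, and let $u$ be its end outside $W$. By the cut property, $e$ is in the MST of $G[S_D]$.

Suppose that $u\notin P\cup B$. Then $u\notin D$, so $e$ is an edge of $G[S\setminus A_j]$. By the hypotheses, no vertex of $D\setminus A_j$ is adjacent to $W$. So every edge of $G[S\setminus A_j]$ leaving $W$ also belongs to $G[S_D]$. Hence $e$ is the cheapest of these edges, and $e\in M$. But $e$ joins two groups, contrary to Lemma 3.

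Therefore $e$ lies in the subgraph $G[(P\cap S)\cup Y]$ of $G[S_D]$. It is exactly the edge that the construction of $\Phi(P,Y)$ adds for a component $W$. ■

**Lemma 5.** For every $(a,b)$-move $D\subseteq K$, there is an $(a,b)$-move contained in $K'$ whose value is no larger.

**Proof:** (1) *Choosing $j$.* The $2k+1$ sets $A_{j+1}\setminus A_j$ are disjoint, so one of them misses $D$. Fix this $j$. Then $D\cap B\subseteq A_j$, the set $D\setminus A_j$ avoids $A_{j+1}$, and $D\cap A_j\subseteq K'$.

The groups meeting $D$ induce a subgraph of $\Gamma^3$. Its components are clusters, at pairwise distance at least 4 in $\Gamma$. We treat these clusters one at a time, changing $D$ only inside the current cluster and outside $A_{j+1}$. Throughout, every ring group is at distance at least 2 from every group meeting $D$, so Lemma 4 applies to it.

(2) *The move defines a patch.* For the current cluster, let $L=D\cap V_0=D\cap V_2$. Take the context $Y=S_D\cap\partial$, $a'=|L\cap S|$, $b'=|L\setminus S|$. Let $T^*$ be the MST of $G[S_D]$. By Lemma 4, $\Phi\subseteq T^*$.

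Let $F$ consist of $\Phi$ and the edges of $T^*$ with an end in $V_1$. These edges lie both in $T^*$ and in the subgraph $H_L$ of $G[S_D]$, so they lie in the MSF of $H_L$.

Every ring vertex of $H_L$ is joined to $Y$ by $\Phi$. From a vertex of $V_1\cap S_D$, follow $T^*$ toward the fixed vertex in $A_0$. The first vertex outside $V_1$ is in the ring or in $Y$. Hence every component of $F$ meets $Y$, and $(L,F)$ is a patch. If $Y=\emptyset$, this patch is selected and no change is needed. So assume that $Y\neq\emptyset$.

(3) *Replacing the patch.* Let $T^{out}=T^*-V_1$, which contains $\Phi$. Every component of $T^{out}$ meets $Y$. Indeed, a path of $T^*$ from that component to $Y$ either avoids $V_1$, or visits the ring or $Y$ just before it first enters $V_1$. Let $\mathcal Q$ be the partition of $Y$ induced by $T^{out}$.

Take any patch $(L',F')$ of this context, and put $D'=(D\setminus L)\cup L'$. This is an $(a,b)$-move, and $T^{out}\cup F'$ has vertex set $S_{D'}$. The two forests share only vertices of $Y$ and of the ring. In both forests, each ring vertex is joined by $\Phi$ to the same vertex of $Y$. Therefore $T^{out}\cup F'$ is connected exactly when the join of $\mathcal Q$ with the partition of $F'$ has one block.

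This condition holds for $F$, because $T^{out}\cup F=T^*$. By (F3), it holds for a selected patch $(L',F')$ of no larger weight. The edges that $T^{out}$ shares with $F$, or with $F'$, are exactly those of $\Phi$. As costs are non-negative,

$$\mathrm{mst}(S_{D'})-\mathrm{mst}(S_D)\le c(F')-c(F).$$

(4) *The tables.* Suppose that $\sigma(v)$ meets $L\cup L'$. Then $v\notin B$, since the scopes of the vertices of $B$ lie in $A_{j+1}$. Also $v$ is in $V_0$ or adjacent to it, so $v\in V_1$. Thus only tables of vertices in $V_1$ can change value. Their scopes lie in $V_2\cup\partial$, so the weight formula (3) records their true values under $D$ and $D'$. It follows that $\mathrm{val}(D')\le\mathrm{val}(D)$.

After all clusters have been treated, the move lies in $K'$. ■

**Lemma 6.** Compression produces an instance with $O(|K|+1)$ vertices and the same candidates. It changes $\mathrm{val}$ only by an additive constant.

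**Proof:** (1) *Size.* By the cycle property, step 1 changes no MST. Below, the "old" graph is the graph after this step.

The subtrees excluded in step 2 are disjoint, so Lemma 1 gives at most $\delta|K|$ marked vertices. The closure at most doubles their number. Each piece has fewer than $h$ neighbors in $K$ because of the scan, and at most two in $X\setminus K$ because of the closure. By Lemma 1, the pieces have $O(|K|+1)$ distinct neighborhoods. Hence $|X\cup Z|=O(|K|+1)$.

The new graph is a minor of the old one and has a fixed vertex. The new scopes have the required form.

(2) *Connectivity at each threshold.* Let an edge $uu'$ join regions $R_z$ and $R_{z'}$. The cycle property in step 5 gives:

$$\text{the paths from } u \text{ to } z \text{ in } R_z \text{ and from } u' \text{ to } z' \text{ in } R_{z'} \text{ have bottleneck at most } c_{uu'}. \tag{$*$}$$

Fix $D\subseteq K$ and $\theta\ge0$. In both graphs, keep only the vertices of $S_D$ and the edges of cost at most $\theta$. We claim that two vertices of $X\cup Z$ are connected in the old graph exactly when they are connected in the new one.

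Each new edge stands for an old path with the same bottleneck, which gives one direction. For the other, it suffices to consider an old path with both ends, and no interior vertex, in $X\cup Z$.

Suppose first that the path starts at some $z\in Z$, and walk along it. Whenever the current vertex lies in a region $R_{z'}$, it is connected to $z'$ inside that region, and $z'$ is connected to $z$ in the new graph. This is clear for a step inside a region, and it follows from $(*)$ for a step between regions. A last step to some $x\in X$ then gives a new edge $z'x$ of cost at most $\theta$.

Suppose next that both ends are in $X$. If the path is a single edge, that edge is retained. Otherwise replace it by the path chosen in step 3. That path meets $Z$, so it splits into paths of the first kind. This proves the claim. Taking $\theta$ large shows that the new instance meets the connectivity requirement.

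(3) *Cost.* By Kruskal's algorithm, the MST cost of a connected graph is $\int_0^\infty(\kappa(\theta)-1)\,d\theta$, where $\kappa(\theta)$ counts the components formed by the edges of cost at most $\theta$. By part (2), the old MST cost minus the new one is the integral of the number of old components that avoid $X\cup Z$.

By $(*)$, a vertex incident to an edge of cost at most $\theta$ between regions is connected to $Z$ inside its own region. So the old components avoiding $X\cup Z$ are exactly the components, in the graphs defining the functions $\rho_R$, that avoid the identified vertex. The difference of the MST costs is therefore $\sum_R\rho_R(D)$. This is the amount added to the tables. ■

**Theorem 1.** Fix $h$. Given a PCSTP instance on a $K_h$-minor-free graph, a current tree $T$ and integers $0\le a,b\le k$, one can find a best feasible $(a,b)$-move, or report that none exists, in deterministic time $2^{O(k^2)}\cdot n$.

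**Proof:** Encode the problem as in Section 2 and run Algorithm 1. By Lemmas 5 and 6, a best move after an iteration is also a best move before it. So the returned move minimizes (2) in the first instance. It is feasible if any $(a,b)$-move is feasible, and it then minimizes (1) among these moves. The running time follows from Lemmas 2, 3 and 6 and the summary in Section 2. ■

Trying all pairs $a,b\le k$ stays within the same bound. Vertices that must not move, such as tabu vertices or the terminals of a classical Steiner tree instance, can simply be left out of the initial set $K$.

## 4 Hardness at degree three

We reduce from binary constraint satisfaction (2-CSP) with a 3-regular constraint graph on $g$ variables and an alphabet $\Sigma$. This problem is W[1]-hard with parameter $g$. Under the Exponential Time Hypothesis (ETH), it has no algorithm running in time $\varphi(g)|\Sigma|^{o(g/\log g)}$ for any computable $\varphi$ ([19]; see [20, Section 1 and Theorem 1.4]). Components can be solved separately, so we assume that the constraint graph is connected.

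Put $k=2g$. Build the following graph, in which all edges cost 1.

- There is a path called the *spine*, with $g/2$ *padding* leaves attached to it.
- For each variable $i$ and value $\alpha$, there is a *gadget* consisting of two adjacent vertices $s,s'$. There is also a path $P(i,\alpha,j)$ for each of the three neighbors $j$ of $i$. Join $s$ to the spine and to one of these paths, and join $s'$ to the other two.
- For each constraint $ij$ and each allowed pair $(\alpha,\beta)$, there is a *connector* vertex joined to the spine, to $P(i,\alpha,j)$ and to $P(j,\beta,i)$.

Make the paths long enough that each of their vertices receives at most one additional edge. The maximum degree is then three.

The prize is $k+2$ on the spine and the other paths, $\frac14-\frac1{4k}$ on gadget vertices, $0$ on connectors and $1$ on padding leaves. Let $S$ consist of all path and gadget vertices, including the spine. Then $T=G[S]$ is a tree.

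**Lemma 7.** If the 2-CSP is satisfiable, some $k$-swap improves $T$. If some $(a,b)$-move with $a,b\le k$ improves $T$, the 2-CSP is satisfiable.

**Proof:** With unit costs, a feasible move changes $f$ by $p_v-1$ for each deleted vertex $v$, and by $1-p_v$ for each added vertex $v$.

(1) Given a satisfying assignment, delete its $g$ gadgets. Add its $3g/2$ connectors and all padding leaves. This is a feasible $k$-swap, and it changes $f$ by $-1/4$.

(2) An improving move deletes no path vertex, since such a deletion costs $k+1$ and the other changes save less than $k$. Suppose that the move deletes one vertex from each of $g_1$ gadgets, deletes both vertices of $g_2$ gadgets, and adds $q$ connectors.

The deletions leave $1+2g_1+3g_2$ components. Each connector reduces this number by at most two, so $2q\ge2g_1+3g_2$. The change in $f$ is

$$\Big(q-g_1-\frac32g_2\Big)+\frac{g_1}4-\frac{g_1+2g_2}{4k}.$$

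The first term is a non-negative multiple of $1/2$, and the last fraction is at most $1/4$. An improvement therefore forces $g_1=0$, $g_2\ge1$ and $2q=3g_2$.

Each of the $3g_2$ paths of the deleted gadgets needs an edge to an added connector. The added connectors have exactly $2q=3g_2$ edges that do not go to the spine, so all of these edges end at such paths. Thus, for every deleted gadget $(i,\alpha)$ and every neighbor $j$ of $i$, some gadget $(j,\beta)$ with $(\alpha,\beta)$ allowed is also deleted.

The constraint graph is connected, so every variable has a deleted gadget. Since $g_2\le k/2=g$, it has exactly one. These gadgets form a satisfying assignment. ■

**Theorem 2.** Deciding whether a given tree has an improving $k$-swap is W[1]-hard with parameter $k$, even on graphs of maximum degree three with unit edge costs. Under ETH, it cannot be done in time $\varphi(k)\,n^{o(k/\log k)}$ for any computable $\varphi$.

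**Proof:** The construction takes polynomial time and has $k=2g$. Apply Lemma 7. ■

**Corollary 1.** Assume FPT $\ne$ W[1], and let $\mathcal C$ be a graph class closed under topological minors. Finding a best $k$-swap is fixed-parameter tractable on $\mathcal C$ if and only if $\mathcal C$ excludes some graph as a minor.

**Proof:** If $\mathcal C$ excludes a minor, Theorem 1 applies. Otherwise every graph of maximum degree three is a minor of a member of $\mathcal C$. Such a minor is also a topological minor, so it belongs to $\mathcal C$, and Theorem 2 applies. ■

## 5 Conclusion

For every fixed $k$, the $k$-vertex-swap neighborhood of the PCSTP can be searched exactly in linear time on graphs that exclude a fixed minor. Bounded degree and uniform edge costs do not suffice for fixed-parameter tractability unless FPT = W[1]. The constants in our algorithm are very large, so the result concerns the complexity of the neighborhood and does not give a practical operator. We leave open whether the factor $2^{O(k^2)}$ can be reduced to $2^{O(k)}$.
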